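\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\q}{\mathfrak{q}}
\newcommand{\ew}{\mathfrak{e}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Cost of Summing Out the Tables\\ in Hierarchical Species Sampling Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
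\maketitle

\begin{abstract}
The probability of a partition under a hierarchical species sampling model is a sum over latent tables with exponentially many terms. This paper studies when the sum can be avoided. To every proper exchangeable partition probability function (EPPF) at the bottom level we attach a critical group size $\kappa\geq4$. It is infinite only for the Ewens EPPF, for its mixtures with the one-block partition, and for partitions with at most two blocks. Suppose that the top level is of Gibbs type with unboundedly many blocks, and that both EPPFs are rational and computable in polynomial time. Then exact evaluation takes polynomial time when all groups have fewer than $\kappa$ observations. Once groups of size $\kappa<\infty$ are allowed it is \#P-hard, and under the counting exponential time hypothesis the known formula is optimal up to the constant in the exponent. For any top level with unboundedly many distinct weights, a polynomial-time exact algorithm for groups of size up to $\kappa<\infty$ would collapse the polynomial hierarchy. Under a mild spacing condition on the weights, this extends to evaluating real-valued probabilities to a prescribed number of digits. The critical size is four for a Pitman--Yor bottom level with positive discount and for the three-level Dirichlet hierarchy, and four or five for Gnedin's model with more than two species.
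\end{abstract}

\section{Introduction}

Grouped data whose clusters recur from one group to another are commonly described by a hierarchy of discrete random probability measures. The prototype is the hierarchical Dirichlet process (HDP) of \citet{TJBB}. \citet{BCR} replaced its two Dirichlet laws by arbitrary species sampling laws and obtained the hierarchical species sampling model (HSSM)
\begin{equation}\label{model}
\begin{split}
\xi_{i,j}\mid p_1,\dots,p_I&\stackrel{ind}{\sim}p_i,\qquad i=1,\dots,I,\quad j\geq1,\\
p_i\mid p_0&\stackrel{iid}{\sim}SSrp(\q,p_0),\\
p_0&\sim SSrp(\q_0,H_0).
\end{split}
\end{equation}
Here $SSrp(\q,H)$ is the law of $\sum_jw_j\delta_{Z_j}$, where the $Z_j$ are i.i.d.\ from $H$ and independent of the weights, and the weights sum to one and have exchangeable partition probability function (EPPF) $\q$. We call $\q$ the bottom level and $\q_0$ the top level. The class contains the hierarchical Pitman--Yor process \citep{Teh}, hierarchical normalized random measures \citep{CLOP} and the hierarchical Gnedin process.

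The ties among the observations define a random partition. Its law is the marginal likelihood of species data, its ratios are the predictive probabilities, and it is the prior on clusterings in a mixture model. Extending results of \citet{CLOP}, Proposition 5 of \citet{BCR} writes this law as a sum over the latent tables of the Chinese restaurant franchise. The number of terms can be exponential in the sample size $n$. For the HDP the sum reduces to a convolution, as in the sampling formulas of \citet{Et05,Et07}. In other cases one usually simulates the tables, and their cost has motivated new models, such as those of \citet{CACP} and \citet{CD}. Later distribution theory for \eqref{model} has dealt with the asymptotics of cluster counts \citep{FFP}. Hardness results exist for other Bayesian models, for instance latent Dirichlet allocation \citep{SR}, but we know of no published lower bound for the partition law of a HSSM.

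In this paper we show that the reduction available for the HDP is essentially peculiar to a Dirichlet bottom level. We define a critical group size $\kappa(\q)\in\{4,5,\dots,\infty\}$ and list all the EPPFs for which it is infinite. Among those with infinitely many blocks almost surely, only the Ewens EPPF qualifies. For a Gibbs-type top level with unboundedly many blocks, and rational polynomial-time computable EPPFs, we prove a dichotomy. The partition law is computable in polynomial time for groups smaller than $\kappa$, and it is \#P-hard when groups of size $\kappa$ are allowed. In the hard case the counting exponential time hypothesis forces time $2^{\Omega(n)}$, which matches the $2^{O(n)}$ cost of the formula of \citet{BCR}. The model is fixed throughout, and only the data vary.

We then show that a different top level is no remedy. Let $\kappa<\infty$, and let $p_0$ be any species sampling measure with unboundedly many distinct weights, for example any one with infinitely many atoms. Then the number of solutions of a Boolean formula is a linear combination of polynomially many partition probabilities, with coefficients that depend only on the number of clauses. Hence a polynomial-time exact algorithm would collapse the polynomial hierarchy. Under a spacing condition on the weights the conclusion also covers irrational probabilities computed to a prescribed number of digits. All these bounds concern worst-case data with many groups, and they do not exclude Monte Carlo approximation.

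The general pattern, that interactions of rank one are easy and the others hard, is familiar from the partition functions of spin systems \citep{DG,BG}. From that literature we borrow the encoding of formulas by degree constraints \citep{CLX} and the use of interpolation \citep{Val}. Two further ingredients are needed here. The first is a rigidity property of EPPFs, which locates a non-trivial interaction inside every non-exceptional model. The second is a positivity argument that replaces interpolation when the top level has no product structure.

Section \ref{S2} fixes the notation. Section \ref{S3} studies the critical group size and computes it in examples. Section \ref{S4} contains the algorithms and the lower bounds, and Section \ref{S5} concludes. The proofs are in Appendix \ref{App}.

\section{Background material}\label{S2}

\subsection{Exchangeable partitions}

Let $\CP_n$ be the set of partitions of $\{1,\dots,n\}$, with $\CP_0$ consisting of the empty partition, and let $|\pi|$ be the number of blocks of $\pi$. We write $\lambda\vdash n$ if $\lambda=(\lambda_1,\dots,\lambda_k)$ is a list of positive integers with sum $n$. The symbol $a^j$ in such a list stands for $j$ parts equal to $a$. We put $(x)_n=x(x+1)\cdots(x+n-1)$.

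As required by \eqref{model}, all EPPFs in this paper are \emph{proper}, that is,
\begin{equation}\label{king}
\q(\lambda)=\E\Big[\sum_{j_1,\dots,j_k\ \mathrm{distinct}}w_{j_1}^{\lambda_1}\cdots w_{j_k}^{\lambda_k}\Big]
\end{equation}
for random weights $w_j\geq0$ with $\sum_jw_j=1$. In particular $\q(\lambda_1,\dots,\lambda_k)>0$ if and only if $\q(1^k)>0$. If $\lambda^{+j}$ denotes $\lambda$ with its $j$-th part increased by one, then
\begin{equation}\label{add}
\q(\lambda)=\sum_{j=1}^k\q(\lambda^{+j})+\q(\lambda,1).
\end{equation}
See \citet{Pit}. An EPPF is of \emph{Gibbs type} \citep{GP} if, for some $\sigma<1$,
\[
\q(\lambda)=V_{n,k}\prod_{j=1}^k(1-\sigma)_{\lambda_j-1},\qquad\lambda\vdash n.
\]
It has \emph{unboundedly many blocks} if $V_{n,k}>0$ for all $1\leq k\leq n$.

\begin{example}[Pitman--Yor and Gnedin partitions]\label{exfam}
The Pitman--Yor partition with parameters $(\sigma,\theta)$ has
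\[
V_{n,k}=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}.
\]
For $\sigma=0$ this is the Ewens EPPF $\ew_\theta(\lambda)=\theta^k\prod_j(\lambda_j-1)!/(\theta)_n$ of the Dirichlet process. The partition of \citet{Gn} with parameters $\gamma>0$ and $\zeta$ has $\sigma=-1$ and
\[
V_{n,k}=\frac{(\gamma)_{n-k}\prod_{i=1}^{k-1}(i^2-\gamma i+\zeta)}{\prod_{i=1}^{n-1}(i^2+\gamma i+\zeta)}.
\]
\end{example}

\subsection{The partition law of a HSSM}

Let $H_0$ be diffuse. A sample with $D$ distinct values has a \emph{count matrix} $\bn=[n_{id}]$, where $n_{id}$ is the frequency of the $d$-th value in group $i$. Its rows are $\bn_1,\dots,\bn_I$, the row sums are the group sizes, no column is zero, and $n=\sum_{i,d}n_{id}$. Let $\PP(\bn)$ be the probability under \eqref{model} of any given partition of the observations with these counts.

For a vector $\nu=(\nu_1,\dots,\nu_D)$ of non-negative integers with sum $|\nu|\geq1$, define the \emph{group polynomial}
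\begin{equation}\label{Phi}
\Phi_\nu(x_1,\dots,x_D)=\sum_{\pi_1\in\CP_{\nu_1},\dots,\pi_D\in\CP_{\nu_D}}\q(\pi_1,\dots,\pi_D)\,x_1^{|\pi_1|}\cdots x_D^{|\pi_D|},
\end{equation}
where $\q$ is evaluated at the list of all the block sizes. The blocks of $\pi_d$ are the tables that serve dish $d$. With $(w_j)$ the weights of $p_0$, define for a polynomial $Q$
\begin{equation}\label{L}
\CL_D(Q)=\E\Big[\sum_{j_1,\dots,j_D\ \mathrm{distinct}}w_{j_1}\cdots w_{j_D}\,Q(w_{j_1},\dots,w_{j_D})\Big].
\end{equation}
This is the integral of $Q$ against a finite permutation-invariant measure on $(0,1]^D$, and
$\CL_D(x_1^{k_1}\cdots x_D^{k_D})=\q_0(k_1+1,\dots,k_D+1)$. In this notation Proposition 5 of \citet{BCR} reads
\begin{equation}\label{law}
\PP(\bn)=\CL_D\Big(\frac{\Phi_{\bn_1}\cdots\Phi_{\bn_I}}{x_1\cdots x_D}\Big).
\end{equation}
They collect the set partitions with equal block sizes, which leaves one term for each choice of integer partitions of the $n_{id}$, and so at most $2^n$ terms.

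\subsection{Counting complexity}

The input of our problems is the list of the $n$ observations, so polynomial time means time polynomial in $n$. We call an EPPF \emph{efficient} if its values are rational and computable in polynomial time. The EPPFs of Example \ref{exfam} are efficient for rational parameters.

A \emph{formula} $\varphi$ is a conjunction of $m$ clauses, each a disjunction of three literals, not necessarily distinct. We write $\#\varphi$ for the number of satisfying assignments of the variables that occur in $\varphi$. A problem is \emph{\#P-hard} if $\#\varphi$ can be computed in polynomial time with an oracle for it \citep{Val}.

The counting exponential time hypothesis (\#ETH) asserts that, for some $\varepsilon>0$, no deterministic algorithm computes $\#\varphi$ in time $O(2^{\varepsilon N})$ for formulas with $N$ variables. By the sparsification theorem of \citet{Dell}, it implies the same assertion with the number of clauses $m$ in place of $N$. Finally, if $\#\varphi$ can be computed in polynomial time with the help of an advice string of polynomial length that depends only on $m$, then the polynomial hierarchy collapses \citep{KL}.

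\section{The critical group size}\label{S3}

\subsection{Definition and properties}

\begin{definition}\label{defk}
For $n\geq4$, an EPPF $\q$ is \emph{Ewens at size $n$} if there are $c,\theta>0$ such that $\q(\lambda)=c\,\ew_\theta(\lambda)$ for every $\lambda\vdash n$ whose parts are all at most $n-2$. If $\q(1,1,1)>0$, the \emph{critical group size} $\kappa=\kappa(\q)$ is the least $n\geq4$ at which this fails. We set $\kappa=\infty$ if it never fails, or if $\q(1,1,1)=0$.
\end{definition}

For instance, $\kappa=4$ if and only if
\begin{equation}\label{four}
\q(2,2)\,\q(1,1,1,1)\neq\q(2,1,1)^2.
\end{equation}
The first result lists the EPPFs with no finite critical size.

\begin{proposition}\label{Pclass}
One has $\kappa(\q)=\infty$ if and only if one of the following holds:
\begin{itemize}
\item[(a)] $\q(1,1,1)=0$, that is, the partition has at most two blocks;
\item[(b)] $\q=c\,\ew_\theta+(1-c)\,\mathfrak{o}$ for some $\theta>0$ and $0<c\leq1$, where $\mathfrak{o}$ is the EPPF of the one-block partition.
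\end{itemize}
\end{proposition}

The second result shows that $\kappa$ is the size of the smallest group in which the numbers of tables of different dishes interact. It also shows that one of the interacting dishes can be taken to have just two customers. The lower bounds depend on this last fact.

\begin{proposition}\label{Pfac}
\begin{itemize}
\item[(i)] If $|\nu|<\kappa$, then $\Phi_\nu$ is a product of polynomials in one variable.
\item[(ii)] If $\kappa<\infty$, there is $\lambda\vdash\kappa-2$ such that
\[
\Phi_{(2,\lambda)}(x,\boldsymbol y)=xA(\boldsymbol y)+x^2B(\boldsymbol y),
\]
where $A\neq0$ and the rational function $B/A$ is not constant.
\end{itemize}
\end{proposition}

\begin{remark}
The Dirichlet process has been characterized by the form of its predictive rule \citep{Lo} and, among homogeneous normalized random measures, by conjugacy \citep{JLP}. \citet{GP} classify the EPPFs that are products over blocks. Propositions \ref{Pclass} and \ref{Pfac} concern a different property, namely factorization over the atoms of a discrete base measure, and apply to all proper EPPFs.
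\end{remark}

\subsection{Examples}

\begin{example}[Gibbs-type bottom levels]
Let $\q$ be of Gibbs type with $\sigma\neq0$ and $\q(1,1,1)>0$. Then $\q(3,1,1)/\q(2,2,1)=(2-\sigma)/(1-\sigma)$, whereas this ratio is $2$ for every $\ew_\theta$. Hence $\kappa\leq5$. By \eqref{four}, $\kappa=4$ unless $V_{4,3}/V_{4,2}=V_{4,4}/V_{4,3}$. For the Pitman--Yor partition these two ratios are $\theta+2\sigma$ and $\theta+3\sigma$, so $\kappa=4$. For Gnedin's partition they are $(4-2\gamma+\zeta)/(\gamma+1)$ and $(9-3\gamma+\zeta)/\gamma$. So $\kappa=5$ on the curve $\zeta=\gamma^2-2\gamma-9$, and $\kappa=4$ elsewhere.
\end{example}

\begin{example}[Group-specific concentration parameters]
Let each $p_i$ be a Dirichlet process with its own concentration parameter, drawn independently from a non-degenerate law on $(0,\infty)$. Then $\q=\E[\ew_\theta]$, and the Cauchy--Schwarz inequality gives \eqref{four}. So $\kappa=4$.
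\end{example}

\begin{example}[Three Dirichlet levels]
Let $p_i'\mid p_0\sim DP(\theta',p_0)$ and $p_i\mid p_i'\sim DP(\theta,p_i')$, independently over $i$. This is a HSSM whose bottom level $\q$ is obtained by merging the blocks of an $\ew_\theta$-partition according to an independent $\ew_{\theta'}$-partition. Up to a common factor, $\q(2,2)$, $\q(2,1,1)$ and $\q(1,1,1,1)$ equal
\[
(\theta+\theta'+3)^2-(\theta'+3),\qquad\theta\theta'(\theta+\theta'+3),\qquad(\theta\theta')^2 .
\]
So $\kappa=4$.
\end{example}

\begin{example}[Every value occurs]\label{exall}
For every $n\geq5$, a bounded change of density of the weights of a Dirichlet process gives an EPPF with $\kappa=n$; see Appendix \ref{A1}.
\end{example}

\section{Complexity of the partition law}\label{S4}

Fix $\q$ and $\q_0$. For $g\in\{1,2,\dots,\infty\}$, let $\Eval(g)$ be the problem of computing $\PP(\bn)$ when all the groups have at most $g$ observations.

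\subsection{Gibbs-type top level}\label{S41}

\begin{proposition}\label{Pgibbs}
Let $\q$ and $\q_0$ be efficient, and let $\q_0$ be of Gibbs type with unboundedly many blocks.
\begin{itemize}
\item[(i)] If $g<\kappa$ or $\kappa=\infty$, then $\Eval(g)$ can be solved in polynomial time.
\item[(ii)] If $\kappa<\infty$ and $g\geq\kappa$, then $\Eval(g)$ is \#P-hard. Under \#ETH there is $\varepsilon>0$ such that no deterministic algorithm solves it in time $O(2^{\varepsilon n})$.
\end{itemize}
\end{proposition}

In case (ii), formula \eqref{law} takes time $2^n\poly(n)$. So under \#ETH only the constant in the exponent can be improved. Together with Proposition \ref{Pclass}, we obtain a computational characterization of the Dirichlet process.

\begin{corollary}
Under the assumptions of Proposition \ref{Pgibbs}, suppose that $\#\varphi$ cannot be computed in polynomial time. Then the partition law is computable in polynomial time if and only if $\q$ satisfies (a) or (b) of Proposition \ref{Pclass}. If $\q$ has infinitely many blocks almost surely, this happens if and only if the bottom level is a Dirichlet process.
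\end{corollary}

For the usual top levels, a single predictive probability is already hard.

\begin{corollary}\label{Cnew}
Let $\q$ be efficient with $\kappa<\infty$. Let $\q_0$ be an Ewens, Pitman--Yor or Gnedin EPPF with rational parameters and unboundedly many blocks. Consider the posterior probability that the first observation of a new group takes a new value, given groups of size at most $\kappa$. Both conclusions of Proposition \ref{Pgibbs}(ii) hold for the problem of computing it.
\end{corollary}

\subsection{General top level}\label{S42}

We now drop the Gibbs form and the efficiency of the EPPFs.

\begin{definition}
The EPPF $\q_0$ is \emph{rich} if, for every $N$, with positive probability its weights take at least $N$ distinct positive values. It is \emph{well spread} if there is $c$ such that, for every $N\geq2$, with probability at least $\exp(-N^c)$ there are $N$ weights at distance at least $\exp(-N^c)$ from one another and from zero.
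\end{definition}

\begin{example}\label{exspread}
If $p_0$ has infinitely many atoms with positive probability, then $\q_0$ is rich, because the weights are summable. The following are well spread; see Appendix \ref{A3}.
\begin{itemize}
\item Homogeneous normalized random measures whose L\'evy density $\eta$ satisfies $\liminf_{y\to0}y\,\eta(y)>0$. These include the Dirichlet, stable and generalized gamma cases.
\item Pitman--Yor processes with $0\leq\sigma<1$.
\item Mixtures of finite symmetric Dirichlet mixtures in which the probability $\rho_k$ of $k$ components is at least $\exp(-k^C)$ for some $C$ and all large $k$. These include Gnedin's model with unboundedly many blocks.
\end{itemize}
\end{example}

The next identity involves no complexity assumption. The symbol $\oplus$ denotes stacking the rows of two matrices.

\begin{proposition}\label{Pgen}
Let $\kappa<\infty$ and let $\q_0$ be rich. There are a constant $C$ and a polynomial-time map $\varphi\mapsto\bn(\varphi)$ with the following property. For every $m$ there are $J\leq Cm^C$ real numbers $c_j$ and matrices $\bn^{(j)}$ such that
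\begin{equation}\label{ident}
\#\varphi=\sum_{j=1}^Jc_j\,\PP\big(\bn(\varphi)\oplus\bn^{(j)}\big)
\end{equation}
for every formula $\varphi$ with $m$ clauses. Each count matrix in \eqref{ident} has at most $Cm^2$ observations, in groups of size at most $\kappa$. If $\q_0$ is well spread, one can also require $\sum_j|c_j|\leq2^{Cm^C}$.
\end{proposition}

\begin{corollary}\label{Cgen}
Let $\kappa<\infty$. The polynomial hierarchy collapses in each of the following cases:
\begin{itemize}
\item[(i)] $\q_0$ is rich, and a polynomial-time algorithm returns the exact value in $\Eval(\kappa)$ as a fraction;
\item[(ii)] $\q_0$ is well spread, and an algorithm, given an integer $\beta$, returns that value with error at most $2^{-\beta}$ in time polynomial in $n$ and $\beta$.
\end{itemize}
\end{corollary}

Part (ii) applies, for example, to normalized generalized gamma processes with positive discount at both levels, with arbitrary real parameters. Since $\PP(\bn)$ is a product of $n-1$ one-step predictive probabilities, Proposition \ref{Pgibbs}(ii) and Corollary \ref{Cgen} also hold for the predictive rule.

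Call a count matrix \emph{$C$-sparse} if, with at most $C$ exceptions, each column either has sum at most $C$ or has no entry larger than one. On such matrices the threshold $\kappa$ is sharp for every rich efficient top level.

\begin{proposition}\label{Psparse}
The count matrices in \eqref{ident} can be taken $37\kappa$-sparse. If $\q$ and $\q_0$ are efficient and $C$ is fixed, then $\PP(\bn)$ is computable in polynomial time on $C$-sparse matrices whose groups have fewer than $\kappa$ observations.
\end{proposition}

\begin{remark}
Richness cannot simply be dropped. Let both EPPFs be efficient and $g<\infty$. If $p_0$ has a bounded number of atoms, then $\PP(\bn)=0$ unless $D$ is bounded, and the product in \eqref{law} can then be expanded in polynomial time. If the positive weights of $p_0$ are almost surely all equal, then $\CL_D(Q)$ depends only on the univariate polynomial $Q(u,\dots,u)$, and $\Eval(g)$ again takes polynomial time.
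\end{remark}

\section{Conclusions}\label{S5}

For efficient EPPFs and a Gibbs-type top level with unboundedly many blocks, the cost of summing out the tables is decided by one number, the critical group size of the bottom level. It is finite for every bottom level outside two explicit families. For those models, under \#ETH, the exponential formula of \citet{BCR} cannot be replaced by a subexponential algorithm. Superpolynomial hardness persists for every rich top level unless the polynomial hierarchy collapses. We have not classified Dirichlet bottom levels under non-Gibbs top levels beyond sparse data, and our results do not address approximation within a fixed relative error.

\begin{thebibliography}{}

\bibitem[Bassetti et~al.(2020)]{BCR}
Bassetti, F., Casarin, R., and Rossini, L. (2020). Hierarchical species sampling models. {\em Bayesian Analysis}, 15:809--838. Results are numbered as in the 2018 preprint, arXiv:1803.05793.

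\bibitem[Bulatov and Grohe(2005)]{BG}
Bulatov, A. and Grohe, M. (2005). The complexity of partition functions. {\em Theoretical Computer Science}, 348:148--186.

\bibitem[Cai et~al.(2009)]{CLX}
Cai, J.-Y., Lu, P., and Xia, M. (2009). Holant problems and counting CSP. In {\em Proceedings of the 41st ACM Symposium on Theory of Computing}, 715--724.

\bibitem[Camerlenghi et~al.(2019)]{CLOP}
Camerlenghi, F., Lijoi, A., Orbanz, P., and Pr\"unster, I. (2019). Distribution theory for hierarchical processes. {\em Annals of Statistics}, 47:67--92.

\bibitem[Catalano and Del~Sole(2025)]{CD}
Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.

\bibitem[Colombi et~al.(2023)]{CACP}
Colombi, A., Argiento, R., Camerlenghi, F., and Paci, L. (2023). Hierarchical mixture of finite mixtures. arXiv:2310.20376.

\bibitem[Dell et~al.(2014)]{Dell}
Dell, H., Husfeldt, T., Marx, D., Taslaman, N., and Wahl\'en, M. (2014). Exponential time complexity of the permanent and the Tutte polynomial. {\em ACM Transactions on Algorithms}, 10(4), article 21.

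\bibitem[Dyer and Greenhill(2000)]{DG}
Dyer, M. and Greenhill, C. (2000). The complexity of counting graph homomorphisms. {\em Random Structures and Algorithms}, 17:260--289.

\bibitem[Etienne(2005)]{Et05}
Etienne, R.~S. (2005). A new sampling formula for neutral biodiversity. {\em Ecology Letters}, 8:253--260.

\bibitem[Etienne(2007)]{Et07}
Etienne, R.~S. (2007). A neutral sampling formula for multiple samples and an `exact' test of neutrality. {\em Ecology Letters}, 10:608--618.

\bibitem[Favaro et~al.(2025)]{FFP}
Favaro, S., Feng, S., and Paguyo, J.~E. (2025). Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741.

\bibitem[Gnedin(2010)]{Gn}
Gnedin, A. (2010). A species sampling model with finitely many types. {\em Electronic Communications in Probability}, 15:79--88.

\bibitem[Gnedin and Pitman(2005)]{GP}
Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. {\em Zapiski Nauchnykh Seminarov POMI}, 325:83--102.

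\bibitem[James et~al.(2006)]{JLP}
James, L.~F., Lijoi, A., and Pr\"unster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. {\em Scandinavian Journal of Statistics}, 33:105--120.

\bibitem[Karp and Lipton(1980)]{KL}
Karp, R.~M. and Lipton, R.~J. (1980). Some connections between nonuniform and uniform complexity classes. In {\em Proceedings of the 12th ACM Symposium on Theory of Computing}, 302--309.

\bibitem[Lo(1991)]{Lo}
Lo, A.~Y. (1991). A characterization of the Dirichlet process. {\em Statistics and Probability Letters}, 12:185--187.

\bibitem[Mahler(1962)]{Mah}
Mahler, K. (1962). On some inequalities for polynomials in several variables. {\em Journal of the London Mathematical Society}, 37:341--344.

\bibitem[Pitman(2006)]{Pit}
Pitman, J. (2006). {\em Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Pitman and Yor(1997)]{PY}
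Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. {\em Annals of Probability}, 25:855--900.

\bibitem[Sontag and Roy(2011)]{SR}
Sontag, D. and Roy, D.~M. (2011). Complexity of inference in latent Dirichlet allocation. In {\em Advances in Neural Information Processing Systems 24}.

\bibitem[Teh(2006)]{Teh}
Teh, Y.~W. (2006). A hierarchical Bayesian language model based on Pitman--Yor processes. In {\em Proceedings of COLING/ACL 2006}, 985--992.

\bibitem[Teh et~al.(2006)]{TJBB}
Teh, Y.~W., Jordan, M.~I., Beal, M.~J., and Blei, D.~M. (2006). Hierarchical Dirichlet processes. {\em Journal of the American Statistical Association}, 101:1566--1581.

\bibitem[Valiant(1979)]{Val}
Valiant, L.~G. (1979). The complexity of enumeration and reliability problems. {\em SIAM Journal on Computing}, 8:410--421.

\end{thebibliography}

\appendix

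\section{Proofs}\label{App}

\subsection{Proofs for Section \ref{S3}}\label{A1}

Both propositions rest on the following rigidity property.

\begin{lemma}\label{Lstep}
Let $\q(1,1,1)>0$ and $n\geq4$. If $n\geq5$, assume that $\q$ is Ewens at size $n-1$ with parameter $\theta'$. Suppose that, for some $\theta>0$,
\begin{equation}\label{pair}
\q(\lambda,1,1)=\theta\,\q(\lambda,2)\qquad\text{for all }\lambda\vdash n-2 .
\end{equation}
Then $\q$ is Ewens at size $n$ with parameter $\theta$. If $n\geq5$, then also $\theta=\theta'$.
\end{lemma}

\begin{proof}
For $n=4$, \eqref{pair} gives $\q(1^4)=\theta\q(2,1,1)=\theta^2\q(2,2)>0$, which is the claim. Let $n\geq5$. For $a=0,1,2$, rule \eqref{add} gives
\[
\q(2^a,1^{n-1-2a})=\q(2^a,1^{n-2a})+(n-1-2a)\,\q(2^{a+1},1^{n-2-2a})+a\,\q(3,2^{a-1},1^{n-1-2a}),
\]
where terms with a zero coefficient are omitted. Multiply by $\theta^a$. On the left use the Ewens property at size $n-1$, and on the right use \eqref{pair} to split all the parts equal to $2$. The result is
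\[
(\theta/\theta')^a\,\q(1^{n-1})=\Big(1+\frac{n-1-2a}{\theta}\Big)\q(1^n)+a\,\theta\,\q(3,1^{n-3}).
\]
The right side is affine in $a$ and $\q(1^{n-1})>0$. Taking the second difference in $a$ gives $(\theta/\theta'-1)^2=0$.

Put $\rho=\q/\ew_\theta$. For $\mu\vdash n-1$, rule \eqref{add} becomes
\begin{equation}\label{rho}
(\theta+n-1)\rho(\mu)=\sum_j\mu_j\,\rho(\mu^{+j})+\theta\rho(\mu,1).
\end{equation}
Let $R_k$ be the statement that $\rho(\lambda,k)=\rho(\lambda,1^k)$ for all $\lambda\vdash n-k$. Then $R_2$ is \eqref{pair}. Assume $R_k$ with $2\leq k\leq n-3$, and take $\lambda\vdash n-1-k$. The partitions $(\lambda,k)$ and $(\lambda,1^k)$ of $n-1$ have all their parts at most $n-3$, so $\rho$ takes the same value at both. By \eqref{rho},
\begin{align*}
&\sum_j\lambda_j\rho(\lambda^{+j},k)+k\rho(\lambda,k+1)+\theta\rho(\lambda,1,k)\\
&\qquad=\sum_j\lambda_j\rho(\lambda^{+j},1^k)+k\rho(\lambda,2,1^{k-1})+\theta\rho(\lambda,1^{k+1}).
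\end{align*}
The sums over $j$ and the last terms cancel by $R_k$. Applying $R_2$ to what remains gives $R_{k+1}$. Thus $R_2,\dots,R_{n-2}$ hold, and $\rho$ equals $\rho(1^n)$ on all partitions of $n$ with parts at most $n-2$. This value is positive, because $\q(1^n)=\theta\q(2,1^{n-2})$ and $\q(1^{n-1})>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pclass}]
Each of (a) and (b) clearly gives $\kappa=\infty$. Conversely, suppose that $\q(1,1,1)>0$ and that $\q$ is Ewens at every size $n\geq4$, with constants $c_n$ and $\theta_n$. Then \eqref{pair} holds with $\theta_n$, so by Lemma \ref{Lstep} all the $\theta_n$ have a common value $\theta$. Rule \eqref{add} at $(1^n)$ gives $c_n=c_{n+1}$. Call this value $c$.

The function $\dd=\q-c\,\ew_\theta$ satisfies \eqref{add} and vanishes except possibly at $(1,1,1)$ and at partitions of the form $(k,1)$ or $(k)$. For $k\geq2$, \eqref{add} gives $\dd(k,1)=\dd(k+1,1)$. Every EPPF is at most $1/(k+1)$ at such $(k,1)$, so this common value is zero. Next, $\dd(1,1,1)=3\dd(2,1,1)+\dd(1^4)=0$ and $\dd(1,1)=2\dd(2,1)+\dd(1,1,1)=0$. It follows that $\dd(k)=\dd(1)=1-c$ for all $k$. Finally $1-c\geq0$, because $\q(k)\geq0$ and $\ew_\theta(k)\to0$. This is (b).
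\end{proof}

\begin{proof}[Proof of Proposition \ref{Pfac}]
(i) We may discard the zero entries of $\nu$. If $\q(1,1,1)=0$, then
\begin{equation}\label{two}
\Phi_{(k)}=\q(k)x_1+(1-\q(k))x_1^2,\qquad\Phi_{(k,l)}=\q(k,l)x_1x_2,
\end{equation}
and $\Phi_\nu=0$ when $\nu$ has three or more entries. Let $\q(1,1,1)>0$. If at most one entry of $\nu$ exceeds one, then $\Phi_\nu$ is a monomial times a polynomial in one variable. Otherwise $|\nu|\geq4$, and all the blocks in \eqref{Phi} have size at most $|\nu|-2$. The Ewens property at size $|\nu|$ and the identity $\sum_{\pi\in\CP_k}u^{|\pi|}\prod_{b\in\pi}(|b|-1)!=(u)_k$ then give
\begin{equation}\label{ewprod}
\Phi_\nu=\frac{c}{(\theta)_{|\nu|}}\prod_d(\theta x_d)_{\nu_d}.
\end{equation}

(ii) Put $n=\kappa$. By Definition \ref{defk}, $\q(1^{n-1})>0$. For $\lambda=(\lambda_1,\dots,\lambda_k)\vdash n-2$, write $\Phi_{(2,\lambda)}=xA_\lambda+x^2B_\lambda$. The monomial $y_1^{\lambda_1}\cdots y_k^{\lambda_k}$ has coefficient $\q(2,1^{n-2})>0$ in $A_\lambda$ and $\q(1^n)$ in $B_\lambda$. The monomial $y_1\cdots y_k$ has coefficients $\q(\lambda,2)$ and $\q(\lambda,1,1)$.

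If every $B_\lambda/A_\lambda$ were constant, all these constants would equal $\theta=\q(1^n)/\q(2,1^{n-2})$, and \eqref{pair} would hold. The choice $\lambda=(n-2)$ shows that $\theta>0$. By Lemma \ref{Lstep}, $\q$ would be Ewens at size $\kappa$, a contradiction.
\end{proof}

\begin{proof}[Details for Example \ref{exall}]
Let $(w_j)$ be the stick-breaking weights of a Dirichlet process with parameter $\theta$, and put $s_k=\sum_jw_j^k$. The first $n$ weights have a joint density, and so do their first $n$ power sums, since the Jacobian is a multiple of a Vandermonde determinant. Given their sum, these weights are independent of the others. Hence $(s_2,\dots,s_n)$ has a density.

It follows that $s_n$ is not in the span of the products $s_{k_1}\cdots s_{k_l}$ with $k_1+\dots+k_l<n$. Let $h\neq0$ be $s_n$ minus its orthogonal projection on that span. As $h$ is bounded and centred, $1+\varepsilon h$ is a probability density for small $\varepsilon>0$. By \eqref{king}, the EPPF $\q$ of the tilted weights equals $\ew_\theta$ at sizes below $n$, while $\q(n)=\ew_\theta(n)+\varepsilon\E[h^2]$.

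Suppose that $\q$ were Ewens at size $n$. The parameter would be $\theta$ by Lemma \ref{Lstep}. Rule \eqref{add} at $(1^{n-1})$, $(n-2,1)$ and $(n-1)$ would give in turn $c=1$, $\q(n-1,1)=\ew_\theta(n-1,1)$ and $\q(n)=\ew_\theta(n)$. This is a contradiction, so $\kappa=n$.
\end{proof}

\subsection{Proofs for Section \ref{S41}}\label{A2}

When $\q_0$ is of Gibbs type we write $V_{n,k}$ and $\sigma_0$ for its parameters and put $\alpha=1-\sigma_0>0$. Under the assumptions of Proposition \ref{Pgibbs}, $\alpha$ is rational because $\q_0(3,1)/\q_0(2,2)=1+1/\alpha$. So $V_{n,k}$ is rational and computable in polynomial time. Let $\CG(Q)$ be the expectation of a polynomial $Q$ when its variables are independent gamma variables with shape $\alpha$ and unit scale. If $Q_k$ is the homogeneous part of $Q$ of degree $k$, then
\begin{equation}\label{LG}
\CL_D(Q)=\sum_kV_{D+k,D}\,\CG(Q_k).
\end{equation}

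\begin{proof}[Proof of Proposition \ref{Pgibbs}(i)]
The factorizations in Proposition \ref{Pfac}(i) are rational and can be found in polynomial time. If $\kappa<\infty$, there are finitely many of them up to relabelling. If $\kappa=\infty$, they are given by \eqref{two} in case (a). In case (b) they are given by \eqref{ewprod}, with $(1-c)x_d$ added when $\nu_d$ is the only non-zero entry. So we can write the argument of $\CL_D$ in \eqref{law} as $\prod_df_d(x_d)$, with $f_d(x)=\sum_jf_{dj}x^j$. By \eqref{LG}, $\PP(\bn)=\sum_kV_{D+k,D}\,b_k$, where $b_k$ is the coefficient of $u^k$ in the univariate polynomial
\[
\prod_{d=1}^D\sum_jf_{dj}\,(\alpha)_j\,u^j .\qedhere
\]
\end{proof}

The following constructions serve all the lower bounds. They assume only that $\kappa<\infty$. Constants may depend on $\q$ and $\q_0$.

\paragraph{Admissible polynomials.}
Call $Q$ \emph{admissible} if it is given as a product of group polynomials $\Phi_\nu$ with $|\nu|\leq\kappa$. Its \emph{length} is the sum of the $|\nu|$, and this bounds its degree. Monomials are admissible, since a group with one observation has polynomial $x_d$. Form a count matrix with one row for each factor of $Q$ and one further single-observation row for each of the $D$ variables. By \eqref{law} its probability is $\CL_D(Q)$. So $\CL_D(Q)$ is an instance of $\Eval(\kappa)$ whose size is $D$ plus the length of $Q$.

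\paragraph{The interacting group.}
Take $\lambda$, $A$ and $B$ from Proposition \ref{Pfac}(ii). Order the variables as $\boldsymbol y=(y,z)$, with $z=(z_1,\dots,z_r)$ and $0\leq r<\kappa$, so that $B/A$ depends on $y$. Write
\[
\Phi(x,y,z)=xA(y,z)+x^2B(y,z).
\]
Its degree in each variable is at most $\kappa-2$. Call a real point $z$ \emph{generic} if $A\,\partial_yB-B\,\partial_yA$ does not vanish identically in $y$ at that point. The generic points form a dense open set, and at each of them $B/A$ is a non-constant function of $y$. Fix a rational generic point $z^0$, and put $A^0=A(\cdot,z^0)$ and $B^0=B(\cdot,z^0)$. If $r=0$, the variable $z$ is simply absent.

\paragraph{A space of polynomial dimension.}
Put $\Delta=12\kappa$ and $M=7m$. Let $\CS_m$ be the space of real polynomials in $(x_1,\dots,x_M,z)$ that are symmetric in $x_1,\dots,x_M$ and have degree at most $\Delta$ in each $x_v$ and at most $9\kappa m$ in each $z_l$. Then
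\[
\dim\CS_m=\binom{M+\Delta}{\Delta}(9\kappa m+1)^r=\poly(m).
\]
Let $e_0,\dots,e_M$ be the elementary symmetric polynomials in $x=(x_1,\dots,x_M)$, and let $X=x_1\cdots x_M$. By the fundamental theorem on symmetric polynomials, the products
\begin{equation}\label{basis}
e_{k_1}\cdots e_{k_\Delta},\qquad0\leq k_1\leq\dots\leq k_\Delta\leq M,
\end{equation}
form a basis of the symmetric polynomials in $x$ of degree at most $\Delta$ in each variable. We reach them through the admissible polynomial
\begin{equation}\label{Psi}
\Psi(x,t,z)=\prod_{v=1}^M\Phi(x_v,t,z)=X\sum_{k=0}^MA(t,z)^{M-k}B(t,z)^k\,e_k(x),
\end{equation}
where $t$ is one more variable.

\begin{lemma}\label{Lenc}
There is a linear functional $\ell$ on the univariate polynomials of degree at most $\Delta$, independent of $m$ and rational if $\q$ is rational, with the following property. Let $\Lambda$ be the functional that sets $z=z^0$ and applies $\ell$ in each of $x_1,\dots,x_M$. From a formula $\varphi$ with $m$ clauses one can construct in polynomial time an admissible polynomial $F_\varphi(x,z)$ of length $O(m)$ whose average $\bar F_\varphi$ over the permutations of $x$ satisfies
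\[
\bar F_\varphi\in\CS_m\qquad\text{and}\qquad\Lambda(\bar F_\varphi)=\#\varphi .
\]
\end{lemma}

\begin{proof}
We build a bipartite multigraph with nodes of types $0,1,2,3$. Each of the $3m$ occurrences of literals is a node of type $0$. Each clause is a node of type $1$, joined to its three occurrences. Arrange the occurrences of each Boolean variable in a cycle. For each occurrence add a node joined to it and to its successor, which is the occurrence itself if the cycle has length one. This node has type $2$ if the two literals have the same sign, and type $3$ otherwise. There are $M=7m$ nodes and $9m$ edges, and each edge has exactly one end of type $0$. A node of type $\tau$ has degree $k_\tau$, where $(k_0,k_1,k_2,k_3)=(3,3,2,2)$. Put
\[
U_0=\{0,3\},\qquad U_1=\{1,2,3\},\qquad U_2=\{0,2\},\qquad U_3=\{1\}.
\]
Given an assignment, select the edges at the true literals. This is a bijection between the satisfying assignments and the edge sets in which every node of type $\tau$ has degree in $U_\tau$.

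Give node $v$, of type $\tau(v)$, the variable $x_v$, and define
\[
F_\varphi=\prod_vx_v^{3\kappa\tau(v)}\prod_{\text{edges }uv:\ \tau(u)=0}\Phi(x_u,x_v,z).
\]
This polynomial is admissible, has length $O(m)$, and obeys the degree bounds of $\CS_m$. For $0\leq j\leq k_\tau$, define the univariate polynomials
\[
f_{0,j}(y)=y^{3+j},\qquad f_{\tau,j}(y)=y^{3\kappa\tau}A^0(y)^{k_\tau-j}B^0(y)^j\quad(\tau=1,2,3).
\]
Expand $F_\varphi$, and let $E$ be the set of edges at which the term $x_u^2B$ is chosen. This gives
\[
F_\varphi(x,z^0)=\sum_E\prod_vf_{\tau(v),\deg_E(v)}(x_v),
\]
where the sum is over all edge sets.

The $f_{\tau,j}$ are linearly independent. Indeed, the exponents in $f_{\tau,j}$ lie in $[3\kappa\tau,3\kappa(\tau+1))$, so the types can be treated separately. Type $0$ is clear. A linear relation within a type $\tau\geq1$ would make $B^0/A^0$ a root of a non-zero real polynomial, and hence constant. So there is $\ell$ with $\ell(f_{\tau,j})=1$ for $j\in U_\tau$ and $\ell(f_{\tau,j})=0$ otherwise. Then $\Lambda(F_\varphi)=\#\varphi$. Since $\Lambda$ is invariant under permutations of $x$, also $\Lambda(\bar F_\varphi)=\#\varphi$.
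\end{proof}

The next lemma removes the factors $V_{n,k}$ from \eqref{LG}.

\begin{lemma}\label{Lgam}
Under the assumptions of Proposition \ref{Pgibbs}(ii), let $Q$ be admissible, with $D$ variables and length $K$. Then $\CG(Q)$ can be computed in polynomial time with an oracle for $\Eval(\kappa)$ that is called only on samples of size at most $D+2K$.
\end{lemma}

\begin{proof}
Put $g_k=\CG(Q_k)$. Query $\CL_D(Q)$, and $\CL_{D+j}(Q\,x_{D+1}^s)$ for $j\geq1$, $s\geq0$, $j+s\leq K$. By \eqref{LG}, after division by $(\alpha)_s$ we know the sums
\begin{equation}\label{sums}
\sum_{k=0}^KV_{D+j+s+k,\,D+j}\;g_k
\end{equation}
for these pairs $(j,s)$ and for $j=s=0$. It suffices to prove that the linear map from $(g_0,\dots,g_K)$ to these sums is injective, since Gaussian elimination then yields $\CG(Q)=\sum_kg_k$.

Let $(g_k)$ be a real vector for which all the sums vanish. Put $U=x_1+\dots+x_D$ and $R(u)=\sum_kg_ku^k/(\alpha D)_k$. As $\CG(U^k)=(\alpha D)_k$, the homogeneous part of $R(U)$ of degree $k$ has $\CG$-value $g_k$. In \eqref{L}, $1-U$ is the sum of the remaining weights. Expanding its $h$-th power gives
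\[
\CL_D\big(R(U)(1-U)^h\big)=\sum_{\{b_1,\dots,b_j\}\in\CP_h}\CL_{D+j}\Big(R(U)\prod_{l=1}^jx_{D+l}^{|b_l|-1}\Big).
\]
By \eqref{LG}, each term is a multiple of \eqref{sums} with $s=h-j$. So the left side vanishes for $0\leq h\leq K$, and therefore $\CL_D(R(U)^2)=0$. Hence
\[
\CL_{D+1}\big(R(U)^2\big)=\CL_D\big(R(U)^2(1-U)\big)=0 .
\]
The measure behind $\CL_{D+1}$ has mass $V_{D+1,D+1}>0$. With $U'=U+x_{D+1}>0$, \eqref{LG} gives
\[
\CL_{D+1}(U^k)=\CL_{D+1}\big((U')^k\big)\,\frac{(\alpha D)_k}{(\alpha D+\alpha)_k}\qquad\text{for all }k .
\]
Moments determine laws on $[0,1]$. So, under the normalized measure, $U$ is distributed as $U'$ times an independent $\mathrm{Beta}(\alpha D,\alpha)$ variable, and its law has no atoms. Thus $R=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pgibbs}(ii)]
Introduce variables $t_1,\dots,t_\Delta$. Let $\CG_x$ be the gamma expectation over $x$ alone, and for $S\in\CS_m$ put
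\[
\CT S=\CG_x\Big(S\prod_{l=1}^\Delta\Psi(x,t_l,z)\Big).
\]
This is a polynomial in the $\Delta+r$ variables $(t,z)$, of degree at most $K'=\kappa(9m+\Delta M)$ in each.

We claim that $\CT$ is injective. Suppose that $\CT S=0$ and fix a generic $z$. The function $B(\cdot,z)/A(\cdot,z)$ takes infinitely many values. By \eqref{Psi} and the Vandermonde determinant, the polynomials $\Psi(\cdot,t,z)$ with $t$ real span the same space as $Xe_0,\dots,Xe_M$. By \eqref{basis}, $X^\Delta S(\cdot,z)$ is then a linear combination of products of $\Delta$ of them. Hence $\CG_x(X^\Delta S(\cdot,z)^2)=0$, and so $S(\cdot,z)=0$. The generic points are dense, so $S=0$.

Let $\omega$ range over the $\poly(m)$ monomials in $(t,z)$ of degree at most $K'$ in each variable. The linear map
\begin{equation}\label{map}
S\longmapsto\big(\CG(\omega\,\CT S)\big)_\omega
\end{equation}
is also injective, because its vanishing implies $\CG((\CT S)^2)=0$.

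We use the basis of $\CS_m$ formed by the monomial symmetric polynomials in $x$ times the monomials in $z$. In this basis the matrices of \eqref{map} and of $\Lambda$ are computable in polynomial time. Indeed, the monomial symmetric polynomials are the coefficients of $\prod_v\sum_{j=0}^\Delta u_jx_v^j$, viewed as a polynomial in $u_0,\dots,u_\Delta$. Each of $\CT$ and $\Lambda$ sends this product to the $M$-th power of a fixed rational polynomial in a fixed number of variables, and monomials in $z$ factor out of both.

Since $\Psi$ is symmetric in $x$,
\[
\CG(\omega\,\CT\bar F_\varphi)=\CG\Big(\omega\,F_\varphi\prod_{l=1}^\Delta\Psi(x,t_l,z)\Big).
\]
The polynomial on the right is admissible, with $O(m)$ variables and length $O(m)$. Lemma \ref{Lgam} therefore gives the image of $\bar F_\varphi$ under \eqref{map}. Gaussian elimination recovers $\bar F_\varphi$, and Lemma \ref{Lenc} gives $\#\varphi=\Lambda(\bar F_\varphi)$. This proves \#P-hardness.

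Every oracle call has at most $C_1m$ observations, for a constant $C_1$. An algorithm for $\Eval(\kappa)$ with running time $O(2^{\varepsilon n})$ would thus compute $\#\varphi$ in time $2^{C_1\varepsilon m}\poly(m)$. For small $\varepsilon$ this contradicts \#ETH.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cnew}]
The preceding proof uses the oracle only through Lemma \ref{Lgam}. So it suffices to compute $\CG(Q)$ with the new oracle, for a non-zero admissible $Q$ with $D$ variables and length $K$, from samples of size $O(D+K)$. The numbers $\CL_N(Q)$, $N\geq D$, are positive, and $\CL_{N+1}(Q)/\CL_N(Q)$ is a posterior probability of the stated kind. Hence we know $\CL_N(Q)$ for $D\leq N\leq D+2K$ up to a common factor. By Example \ref{exfam} and \eqref{LG},
\[
\frac{\CL_N(Q)}{V_{N,N}}\prod_{l=0}^{K-1}p(N+l)=\sum_{k=0}^K\CG(Q_k)\,a_k\prod_{l=k}^{K-1}p(N+l).
\]
Here $p(u)=u+\theta$ and $a_k=1$ in the Ewens and Pitman--Yor cases, while $p(u)=u^2+\gamma u+\zeta$ and $a_k=(\gamma)_k$ in Gnedin's case. The products on the right are polynomials in $N$ of distinct degrees at most $2K$. So linear algebra gives all the $\CG(Q_k)$ up to a common factor. The lowest non-zero homogeneous part of $Q$ is a known monomial with a known positive coefficient, namely the product over the factors of $\q(\nu)\prod_{d:\nu_d>0}x_d$. Its $\CG$-value determines the common factor.
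\end{proof}

\subsection{Proofs for Section \ref{S42}}\label{A3}

Let $\|Q\|$ be the sum of the absolute values of the coefficients of $Q$. This norm is submultiplicative. In the other direction we use the inequality of \citet{Mah}: if $Q=Q^{(1)}\cdots Q^{(s)}$ has degree $k_d$ in its $d$-th variable, then
\begin{equation}\label{mahler}
\|Q^{(1)}\|\cdots\|Q^{(s)}\|\leq2^{k_1+\dots+k_D}\,\|Q\| .
\end{equation}

\begin{lemma}\label{Lpos}
Let $Q\neq0$ have degree less than $K$ in each of $D$ variables, with $DK\geq2$. If $\q_0$ is rich, then $\CL_D(Q^2)>0$. If $\q_0$ is well spread, then $\CL_D(Q^2)\geq2^{-\poly(DK)}\|Q\|^2$.
\end{lemma}

\begin{proof}
Suppose that $N=DK$ of the weights are at distance at least $\varepsilon\in(0,1]$ from one another and from zero. Split them into $D$ sets of size $K$. Every point of the product of these sets occurs in the sum \eqref{L}. A Lagrange basis polynomial for one of the sets has norm at most $(2/\varepsilon)^{K-1}$. Interpolation on the product grid therefore gives $\|Q\|\leq(4/\varepsilon)^N\max|Q|$, where the maximum is over the grid. So the sum in \eqref{L}, with $Q^2$ in place of $Q$, is at least $\varepsilon^D(\varepsilon/4)^{2N}\|Q\|^2$. Both claims follow by taking expectations.
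\end{proof}

\begin{proof}[Proof of Proposition \ref{Pgen}]
We use the constructions of Appendix \ref{A2}, now with $M+1$ extra variables $t_0,\dots,t_M$. There are $D=2M+1+r$ variables in all. Write $A_h=A(t_h,z)$, $B_h=B(t_h,z)$ and $\Psi_h=\Psi(x,t_h,z)$.

\emph{Step 1: test polynomials.} The matrix $[A_h^{M-k}B_h^k]_{0\leq h,k\leq M}$ has determinant
\[
\delta=\prod_{h<h'}(A_hB_{h'}-A_{h'}B_h).
\]
This polynomial is not zero, because $B/A$ depends on its first argument. By \eqref{Psi} and Cramer's rule, $\delta Xe_k=\sum_h\delta_{hk}\Psi_h$, where the cofactors $\delta_{hk}$ are polynomials in $(t,z)$. Both $\delta$ and the $\delta_{hk}$ have degree $O(m^2)$ and norm at most $2^{\poly(m)}$.

Expand $S\in\CS_m$ in the basis \eqref{basis}, with polynomials in $z$ as coefficients, and substitute. We obtain
\begin{equation}\label{span}
\delta^{2\Delta}X^\Delta S=\sum_Tc_T(S)\,T,
\end{equation}
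where $T$ ranges over the \emph{test polynomials} $\omega\,\Psi_{h_1}\cdots\Psi_{h_\Delta}$, with $\omega$ a monomial in $(t,z)$ of total degree $O(m^2)$. Each $T$ is admissible, has length $O(m^2)$ and is symmetric in $x$. The matrix that expresses \eqref{basis} in monomial symmetric polynomials is invertible, has order $\poly(m)$, and has integer entries between $0$ and $2^{M\Delta}$. So the entries of its inverse are at most $2^{\poly(m)}$ in absolute value, and
\begin{equation}\label{cbound}
\sum_T|c_T(S)|\leq2^{\poly(m)}\|S\| .
\end{equation}

\emph{Step 2: a representation of $\Lambda$.} On $\CS_m$ define
\[
\langle S,S'\rangle=\CL_D\big(\delta^{2\Delta}X^\Delta SS'\big).
\]
Since $\Delta$ is even, Lemma \ref{Lpos} applied to $\delta^\Delta X^{\Delta/2}S$ shows that this is an inner product. So there is $S_*\in\CS_m$ with $\Lambda(S)=\langle S,S_*\rangle$ for all $S\in\CS_m$. By \eqref{span}, with $c_T=c_T(S_*)$,
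\begin{equation}\label{rep}
\Lambda(S)=\sum_Tc_T\,\CL_D(ST),\qquad S\in\CS_m .
\end{equation}

\emph{Step 3: polynomially many terms suffice.} The sum \eqref{rep} may have exponentially many terms. We thin it by Carath\'eodory's argument. Suppose that the functionals $S\mapsto\CL_D(ST)$ with $c_T\neq0$ are linearly dependent on $\CS_m$. Move $(c_T)$ along a dependence, in a direction in which $\sum_T|c_T|$ does not increase, until some coefficient becomes zero. This preserves \eqref{rep}. Repeating, we reach a representation with at most $\dim\CS_m=\poly(m)$ terms and no larger $\sum_T|c_T|$.

Since $T$ is symmetric in $x$ and $\CL_D$ is permutation invariant, $\CL_D(\bar F_\varphi T)=\CL_D(F_\varphi T)$. Lemma \ref{Lenc} now gives
\[
\#\varphi=\sum_Tc_T\,\CL_D(F_\varphi T).
\]
This is \eqref{ident}. The rows of $\bn(\varphi)$ are the factors of $F_\varphi$. The rows of $\bn^{(j)}$ are the factors of the $j$-th remaining test polynomial, together with one single-observation row for each variable. Neither these test polynomials nor their coefficients depend on $\varphi$.

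\emph{Step 4: size of the coefficients.} Let $\q_0$ be well spread. All the factors $A_hB_{h'}-A_{h'}B_h$ have the same positive norm, which does not depend on $m$. So \eqref{mahler} gives $\|\delta^\Delta X^{\Delta/2}S_*\|\geq2^{-\poly(m)}\|S_*\|$. The definition of $\Lambda$ gives $|\Lambda(S)|\leq2^{O(m)}\|S\|$ on $\CS_m$. By Lemma \ref{Lpos},
\[
2^{-\poly(m)}\|S_*\|^2\leq\langle S_*,S_*\rangle=\Lambda(S_*)\leq2^{O(m)}\|S_*\| .
\]
Hence $\|S_*\|\leq2^{\poly(m)}$, and \eqref{cbound} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cgen}]
(i) By assumption, the probabilities in \eqref{ident} are fractions with $\poly(m)$ bits. As $\varphi$ ranges over the formulas with $m$ clauses, \eqref{ident} is a solvable linear system in the $J=\poly(m)$ unknowns $c_j$. Cramer's rule, applied to a maximal non-singular submatrix, gives a rational solution with $\poly(m)$ bits. With this solution and the matrices $\bn^{(j)}$ as advice, $\#\varphi$ is computable in polynomial time.

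(ii) Take as advice the matrices $\bn^{(j)}$ and integer multiples $\tilde c_j$ of $1/(8J)$ with $|\tilde c_j-c_j|\leq1/(8J)$. These have $\poly(m)$ bits. Choose $\beta=\poly(m)$ with $2^{-\beta}\sum_j|\tilde c_j|\leq1/8$. Since probabilities are at most one, we obtain the right side of \eqref{ident} with error at most $1/4$. Rounding gives $\#\varphi$.

In both cases the theorem of \citet{KL} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Psparse}]
Consider the count matrix of $F_\varphi\,\omega\,\Psi_{h_1}\cdots\Psi_{h_\Delta}$. The column of each $x_v$ has sum at most $1+9\kappa+3\kappa+2\Delta\leq37\kappa$. If $h\notin\{h_1,\dots,h_\Delta\}$, the column of $t_h$ has no entry larger than one. At most $\Delta+r\leq13\kappa$ columns remain.

For the algorithm, write the argument of $\CL_D$ in \eqref{law} as $\prod_df_d(x_d)$, as in the proof of Proposition \ref{Pgibbs}(i). If column $d$ has no entry larger than one, then $f_d$ is a multiple of a monomial. If its sum is at most $C$, then $f_d$ has degree less than $C$. Multiply the $f_d$ one at a time, adding up the coefficients of monomials that have the same multiset of exponents. At most $(n+1)^{2C}$ multisets occur at any stage. The value of $\CL_D$ at a monomial depends only on that multiset, and it is a value of $\q_0$.
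\end{proof}

\begin{proof}[Details for Example \ref{exspread}]
The jumps of the unnormalized random measure form a Poisson process. So the events that $(e^{-2l-1},e^{-2l}]$ contains a jump are independent, and their probabilities are bounded away from zero for large $l$. By the strong law of large numbers there is $C$ such that, with positive probability, the total mass is at most $C$ and, for every $N$, at least $N$ of the intervals with $1\leq l\leq CN$ contain a jump. On this event, simultaneously for all $N$, there are $N$ normalized weights at distance at least $e^{-2CN-2}/C$ from one another and from zero. This proves the first case. For $0<\sigma<1$, the law of the ranked Pitman--Yor weights is equivalent to that of the normalized $\sigma$-stable jumps \citep{PY}. So the same spacing property holds with positive probability, which proves the second case.

In the third case, given $N$ components, the weights are $N$ independent gamma variables of fixed shape divided by their sum. With probability at least $\exp(-O(N^2))$, the $j$-th variable lies in $[2j,2j+1]$ for every $j$. The weights are then at distance at least $1/(N(2N+1))$ from one another and from zero. Multiplying the probability by $\rho_N$ gives the required bound for large $N$, and smaller $N$ are covered by increasing $c$. In Gnedin's model $\rho_{k+1}/\rho_k=(k^2-\gamma k+\zeta)/(k^2+k)\to1$ \citep{Gn}, so $\rho_k\geq e^{-k}$ for large $k$.
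\end{proof}

\end{document}
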